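# Ranking Causal Biases: Greenland's Conjectures in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring the effect of a sensitive variable on an outcome often requires choosing between two biased estimates. Two rules of thumb, due to Greenland, guide this choice. The first says that the confounding bias removed by an adjustment tends to exceed the selection bias it creates. The second says that selection bias fades as the colliding path gets longer. Lin, Uhler, Sturmfels and Bühlmann (2014) turned both rules into conjectures about linear models with random coefficients, with bow-tie and tripartite graphs as their main cases. This paper decides both conjectures for every symmetric unimodal prior on $[-1,1]$, including the uniform one. The first holds for all bow-ties and all bias levels, and fails for general graphs. The second fails already for tripartite graphs. With $m$ colliders, $k$ proxies and $m$ large, conditioning on the proxies gives the larger mean squared bias when $k/m$ is below $1+1/\sqrt2$, and the smaller one when it is above.

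## 1 Introduction

Auditing a decision system for discrimination requires deciding which variables to adjust on. Omitting a confounder causes confounding bias, and conditioning on a collider causes selection bias. A variable can play both roles, and then either choice is biased. The causal graph shows which biases are present, but not which one is larger.

Greenland (2003) compared their magnitudes for binary variables. Lin et al. (2014, Problems 6.2 and 6.7) formalized his conclusions as inequalities between the distribution functions of partial correlations. They gave simulations and proved some instances in the limit of vanishing bias. Draisma (2019, Example 13) showed that Problem 6.2 fails at a particular parameter value, and hence cannot hold for every prior. This leaves open the uniform prior with which Lin et al. work. Chaudhuri and Richardson (2003) and Chaudhuri (2014) proved attenuation along paths through a single collider, and Nguyen et al. (2019) studied binary colliders. Ding and Miratrix (2015) derived both biases for the five-node bow-tie and compared them on slices of the parameter space.

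Our approach comes from Binkytė et al. (2023). They write each causal bias in closed form in the model parameters, and study the expression as the coefficients range over $[-1,1]$. We use such expressions to compare the distributions of two biases.

The main contribution is a proof of the bow-tie inequality for every size of the graph and every bias level (Theorem 4.5). The closed forms show that each of the two biases contains an inner product of coefficient vectors, and the proof couples these two inner products. We then show that the inequality does not extend to all graphs (Theorem 4.6). Finally, we disprove the tripartite inequality, find the exact threshold for its mean square version (Theorem 5.3), and prove it for the uniform prior when the proxies are numerous enough (Theorem 5.4).

## 2 Preliminaries and known results used in the proofs

We write $A$ for the sensitive variable and $Y$ for the outcome. Bold capitals are sets of variables. Each variable is a linear combination of its parents plus an independent $\mathcal N(0,1)$ noise. The partial correlation of $Y$ and $A$ given $\mathbf S$ is $\rho_{ya.s}$. None of our graphs has a directed path between $A$ and $Y$. The true effect is therefore zero, and $\rho_{ya.s}$ is the bias of the estimate that adjusts on $\mathbf S$.

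For a vector $x$, let $n_x=1+|x|^2$. The Frobenius norm is $\|\cdot\|_F$. Suppose that $X_1,X_2$ are independent standard normal variables and that $\mathbf S=aX_1+bX_2+e$, where $e\sim\mathcal N(0,\Gamma)$ is independent of them. The inverse covariance matrix of $(X_1,X_2)$ given $\mathbf S$ is then

$$I_2+[a\;\;b]^\top\Gamma^{-1}[a\;\;b].\tag{1}$$

### 2.1 Tube volume

**Definition 2.1.** A prior is *admissible* if the edge coefficients are independent and have a common density that is even, supported in $[-1,1]$, and nonincreasing on $[0,1]$. Their variance is denoted $\sigma^2$.

From here on, $\mathbb P$ and $\mathbb E$ refer to an admissible prior.

**Definition 2.2** (Lin et al., 2014). The *tube volume* is $V_{\mathbf S}(\lambda)=\mathbb P(|\rho_{ya.s}|\le\lambda)$.

A larger tube volume means a smaller bias. In particular,

$$\mathbb E\rho_{ya.s}^2=\int_0^1 2\lambda\,(1-V_{\mathbf S}(\lambda))\,d\lambda.\tag{2}$$

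### 2.2 Known results

Below, the vectors $a,b$ and the matrix $B$ have independent entries drawn from a fixed admissible prior.

**(R1)** (Khinchine, 1938). An admissible coefficient is distributed as a uniform variable on $[-1,1]$ times an independent scale in $(0,1]$. Hence $\sigma^2\le1/3$.

**(R2)** (Prékopa, 1973). The image of a log-concave density under a surjective linear map is a log-concave density.

**(R3)** (Hanson and Wright, 1971). For each $p<\infty$ there is a constant $C_p$ such that, for every fixed square matrix $H$, the $L^p$ norms of $a^\top Ha-\sigma^2\operatorname{tr}H$ and of $a^\top Hb$ are at most $C_p\|H\|_F$.

**(R4)** (Rudelson and Vershynin, 2009). For each $y_0<1$ there is $c>0$ with the following property. If $B$ is $j\times k$ and $j\le y_0k$, then all eigenvalues of $BB^\top$ are at least $ck$ with probability at least $1-2e^{-ck}$.

**(R5)** (Marchenko and Pastur, 1967). Let $B$ be $m\times k$, with $m\to\infty$ and $m/k\to y\in(0,\infty)$. The empirical eigenvalue distribution of $BB^\top/(\sigma^2k)$ converges weakly, in probability, to a law $\mu_y$. If $y<1$, then $\int x^{-1}d\mu_y=(1-y)^{-1}$ and $\int x^{-2}d\mu_y=(1-y)^{-3}$. If $y\ge1$, then $\int x^{-1}d\mu_y=\infty$.

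## 3 Types of Comparison

### 3.1 Confounders that are also colliders

Consider a credit score $Y$ that is suspected of depending on political belief $A$. Recorded covariates $\mathbf Z$, such as education and district, affect both. Upbringing $U_1$ affects $\mathbf Z$ and $A$, while family wealth $U_2$ affects $\mathbf Z$ and $Y$. The auditor observes neither $U_1$ nor $U_2$. Adjusting on $\mathbf Z$ closes every confounding path, but opens $A\leftarrow U_1\to\mathbf Z\leftarrow U_2\to Y$.

This structure is the *bow-tie*, called $\mathrm{Bow}_{m+4}$ by Lin et al. With $a,b,c,d\in\mathbb R^m$ and $s,t\in\mathbb R$, its equations are

$$\mathbf Z=aU_1+bU_2+e_z,\qquad A=c\cdot\mathbf Z+sU_1+e_a,\qquad Y=d\cdot\mathbf Z+tU_2+e_y.$$

**Conjecture I** (Lin et al., Problem 6.7). If each variable in $\mathbf S$ is both a confounder and a collider between $A$ and $Y$, then $V_{\mathbf S}(\lambda)\ge V_\emptyset(\lambda)$ for all $\lambda\in[0,1]$. In particular, $V_{\mathbf Z}\ge V_\emptyset$ in every bow-tie.

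### 3.2 Colliders seen through proxies

Suppose instead that $A$ and $Y$ both affect $m$ later behaviors $\mathbf W$, which leave $k$ noisy records $\mathbf T$. This is the *tripartite graph* $\mathrm{Tripart}_{m+k+2,k}$. With $a,b\in\mathbb R^m$ and $B\in\mathbb R^{m\times k}$, its equations are

$$\mathbf W=aA+bY+e_w,\qquad \mathbf T=B^\top\mathbf W+e_t.$$

Problem 6.2 of Lin et al. asserts that colliders on more extended paths give larger tube volumes. For this graph it takes the following form.

**Conjecture II.** $V_{\mathbf T}(\lambda)\ge V_{\mathbf W}(\lambda)$ for all $m,k\ge1$ and all $\lambda\in[0,1]$.

## 4 Confounding Bias versus Selection Bias

### 4.1 Bow-tie case

In the bow-tie, $\rho_{ya}$ is the confounding bias and $\rho_{ya.z}$ is the selection bias.

**Proposition 4.1.** Let $\Delta=n_an_b-(a\cdot b)^2$. The two biases are

$$\rho_{ya}=\frac{c\cdot d+(c\cdot a+s)(d\cdot a)+(c\cdot b)(d\cdot b+t)}{\sqrt{\big(n_c+(c\cdot a+s)^2+(c\cdot b)^2\big)\big(n_d+(d\cdot a)^2+(d\cdot b+t)^2\big)}},\tag{3}$$

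$$\rho_{ya.z}=\frac{-st\,(a\cdot b)}{\sqrt{(\Delta+s^2n_b)(\Delta+t^2n_a)}}.\tag{4}$$

*Proof.* Equation (3) follows from

$$A=(c\cdot a+s)U_1+(c\cdot b)U_2+c\cdot e_z+e_a,$$
$$Y=(d\cdot a)U_1+(d\cdot b+t)U_2+d\cdot e_z+e_y.$$

By (1), given $\mathbf Z$, the variables $U_1,U_2$ have variances $n_b/\Delta$ and $n_a/\Delta$, and covariance $-(a\cdot b)/\Delta$. Equation (4) is the conditional correlation of $sU_1+e_a$ and $tU_2+e_y$. ∎

Neither bias dominates pointwise. For instance, $c=d=0$ cancels (3) but not (4). However, $a\cdot b$ and $c\cdot d$ have the same distribution. The task is to show that the other terms of (3) seldom cancel $c\cdot d$. We need three lemmas. The first is a case of the generalized unimodality of Olshen and Savage (1970).

**Lemma 4.2.** Let $X\in\mathbb R^2$ be the image of a vector of admissible coefficients under a surjective linear map. Then $X$ is distributed as $\sqrt\tau\,\xi$, where $\tau$ is uniform on $[0,1]$ and independent of $\xi\in\mathbb R^2$. In particular, $\mathbb E\xi_i^2=2\,\mathbb EX_i^2$.

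*Proof.* Condition on the scales in (R1). By (R2), $X$ then has an even log-concave density $f$ with bounded support. Since $f=\int_0^\infty 1_{\{f>h\}}\,dh$, the law of $X$ is a mixture of uniform laws on symmetric convex bodies.

Let $X$ be uniform on one such body, and let $\|\cdot\|$ be the norm having this body as its unit ball. Area scales quadratically, so $\tau=\|X\|^2$ is uniform and independent of $\xi=X/\|X\|$. The law of $\tau$ is the same for all bodies, so independence is preserved in the mixture. ∎

**Lemma 4.3.** Let $\tau_1,\tau_2$ be independent and uniform on $[0,1]$. For all $w_1,w_2\in\mathbb R$ and $K\ge1$,

$$\mathbb P\big(w_1\tau_1+w_2\tau_2\notin[1,K]\big)\ge\frac2{1+K^2}.$$

*Proof.* We may assume $w_1\ge w_2$ and $w_1>0$.

Suppose $w_2\le0$. Condition on $u=-w_2\tau_2\ge0$. The probability that $w_1\tau_1\in[1+u,K+u]$ is at most $1-\frac{1+u}{K+u}\le1-\frac1K$. The claim follows since $1/K\ge2/(1+K^2)$.

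Suppose $w_2>0$. Put $h=w_2/w_1\le1$, $x=1/w_1$ and $X=\tau_1+h\tau_2$. The density $f(z)$ of $X$ equals $z/h$ on $[0,h]$, equals $1$ on $[h,1]$, and equals $(1+h-z)/h$ on $[1,1+h]$. Thus $zf(z)$ is nondecreasing for $z\le1$ and nonincreasing for $z\ge1$. It follows that

$$\mathbb P(x\le X\le Kx)=\int_1^K xr\,f(xr)\,\frac{dr}r$$

is maximized at some $x\in[1/K,1]$. It suffices to treat such $x$.

The distribution function $F$ of $X$ satisfies

$$F(z)\ge\theta z-\theta^2h/2\qquad(z\le1,\ 0\le\theta\le1).\tag{5}$$

This is clear for $z\le0$. On $[0,h]$ the difference of the two sides is $(z-\theta h)^2/(2h)$. On $[h,1]$ it is $(1-\theta)\big(z-(1+\theta)h/2\big)\ge0$.

Let $\theta=2/(1+K^2)$, so that $\theta\le K\theta\le1$. By the symmetry of $X$ and two uses of (5),

$$\begin{aligned}\mathbb P(X\notin[x,Kx])&=F(x)+F(1+h-Kx)\\&\ge K\theta x-\tfrac12K^2\theta^2h+\theta(1+h-Kx)-\tfrac12\theta^2h=\theta.\qquad∎\end{aligned}$$

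**Lemma 4.4.** For $0<v<1$,

$$1-v+v\log v<\frac2{1+(1+10v/3)^2}=\frac9{9+30v+50v^2}.$$

*Proof.* We use the classical bound $\log v\le3(v^2-1)/(1+4v+v^2)$. It holds on $(0,1]$ because the left side minus the right side vanishes at $1$ and has derivative $(v-1)^4/\big(v(1+4v+v^2)^2\big)$. The bound gives

$$1-v+v\log v\le\frac{1-3v^2+2v^3}{1+4v+v^2}.$$

Finally,

$$\begin{aligned}&9(1+4v+v^2)-(1-3v^2+2v^3)(9+30v+50v^2)\\&\qquad=v(6-14v+72v^2+90v^3-100v^4)\ge v(6-14v+62v^2)>0.\qquad∎\end{aligned}$$

**Theorem 4.5.** For every $m\ge1$ and every admissible prior, the bow-tie satisfies

$$V_{\mathbf Z}(\lambda)\ge V_\emptyset(\lambda)\qquad\text{for all }\lambda\in[0,1].$$

*Proof.* By right continuity we may take $\lambda>0$. The pairs $(a,b)$ and $(c,d)$ have the same law. It is therefore enough to prove, for all $x,y\in\mathbb R^m$ with $x\cdot y\ne0$, that

$$\mathbb P\big(|\rho_{ya.z}|>\lambda\;\big|\;a=x,\,b=y\big)\le\mathbb P\big(|\rho_{ya}|>\lambda\;\big|\;c=x,\,d=y\big).\tag{6}$$

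Put $\gamma=x\cdot y$, $g=\sqrt{n_xn_y}\ge1$ and $\Delta=g^2-\gamma^2$. Since $\gamma^2\le|x|^2|y|^2$,

$$\Delta\ge n_x+n_y-1\ge2g-1.\tag{7}$$

*Selection bias.* The Cauchy–Schwarz inequality gives $(\Delta+s^2n_y)(\Delta+t^2n_x)\ge(\Delta+|st|g)^2$. By (4),

$$|\rho_{ya.z}|\le\Lambda(|st|),\qquad\text{where }\Lambda(v)=\frac{v|\gamma|}{\Delta+vg}.$$

The function $\Lambda$ is increasing. If $\lambda\ge\Lambda(1)$, the left side of (6) is zero. Otherwise $\lambda=\Lambda(v)$ for some $v\in(0,1)$. By (R1), $|st|$ is stochastically at most a product of two independent uniform variables on $[0,1]$. The left side of (6) is then at most

$$\mathbb P(|st|>v)\le1-v+v\log v.\tag{8}$$

*Confounding bias.* Now condition on $c=x$ and $d=y$. Both vectors are nonzero, so Lemma 4.2 lets us write

$$(x\cdot a+s,\;y\cdot a)=\sqrt{\tau_1}\,\xi,\qquad(x\cdot b,\;y\cdot b+t)=\sqrt{\tau_2}\,\eta.$$

The first pair depends on $(a,s)$ and the second on $(b,t)$. Hence $\tau_1,\tau_2,\xi,\eta$ can be taken independent. Define

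$$p_1=\frac12\Big(\frac{\xi_1^2}{n_x}+\frac{\xi_2^2}{n_y}\Big),\quad p_2=\frac12\Big(\frac{\eta_1^2}{n_x}+\frac{\eta_2^2}{n_y}\Big),\quad\ell_1=-\frac{\xi_1\xi_2}\gamma,\quad\ell_2=-\frac{\eta_1\eta_2}\gamma.$$

The numerator of (3) is $\gamma(1-\ell\cdot\tau)$. By the AM–GM inequality, the denominator is at most $g(1+p\cdot\tau)$. Let

$$\varepsilon=\frac{\lambda g}{|\gamma|}=\frac{vg}{\Delta+vg}<1.$$

If $|\rho_{ya}|\le\lambda$, then $|1-\ell\cdot\tau|\le\varepsilon(1+p\cdot\tau)$. Since $\tau_1,\tau_2\le1$, this implies

$$1-\varepsilon\le(\ell+\varepsilon p)\cdot\tau\le1+\varepsilon+2\varepsilon(p_1+p_2).$$

The ratio of the two endpoints is

$$K=1+\frac{2vg}{\Delta}(1+p_1+p_2).$$

Apply Lemma 4.3 conditionally on $(\xi,\eta)$, with $w=(\ell+\varepsilon p)/(1-\varepsilon)$. It shows that the right side of (6) is at least $\mathbb E[2/(1+K^2)]$.

*Comparison.* The second moments in Lemma 4.2 give

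$$\mathbb E(p_1+p_2)=\sigma^2\Big(\frac{2|x|^2+1}{n_x}+\frac{2|y|^2+1}{n_y}\Big)=\sigma^2\Big(4-\frac1{n_x}-\frac1{n_y}\Big)\le\frac13\Big(4-\frac2g\Big).$$

By (7) and $g\ge1$,

$$\mathbb EK\le1+\frac{2v}3\cdot\frac{7g-2}{2g-1}\le1+\frac{10v}3.$$

The function $2/(1+K^2)$ is convex and decreasing on $[1,\infty)$. By Jensen's inequality, the right side of (6) is at least $2/\big(1+(1+10v/3)^2\big)$. By Lemma 4.4, this exceeds the bound (8). ∎

### 4.2 General graph case

Start from the bow-tie with a single covariate $Z$. Give $U_1$ and $U_2$ each $n$ new parents with no other neighbors. Add $n$ mediators $U_1\to M_i\to A$ and $n$ mediators $U_2\to M_i'\to Y$. Call the result $G_n$. The variable $Z$ is still both a confounder and a collider, and it still blocks every confounding path.

**Theorem 4.6.** For every admissible prior and every $\lambda\in(0,1)$, the graphs $G_n$ satisfy $V_\emptyset(\lambda)\to1$ and $V_Z(\lambda)\to0$ as $n\to\infty$. Hence Conjecture I is false for general graphs.

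*Proof.* Eliminating the mediators gives $A=cZ+s'U_1+e_a'$ and $Y=dZ+t'U_2+e_y'$. The noises $e_a',e_y'$ are independent of each other and of $(U_1,U_2,Z)$. Each of $s',t'$ is one coefficient plus a sum of $n$ independent products of two coefficients.

Let $u_i$ be the variance of $U_i$. Say that a positive quantity has *order* $r_n$ if its ratio to $r_n$, and the inverse ratio, are bounded in probability. By the law of large numbers, $u_1$, $u_2$ and the variances of $e_a',e_y'$ have order $n$. By the central limit theorem, $|s'|$ and $|t'|$ have order $\sqrt n$. Also, $|a|$ and $|b|$ have order $1$.

The standard deviation of $s'U_1$ thus has order $n$, while that of $cZ+e_a'$ has order $\sqrt n$. The same holds for the two parts of $Y$. Since $U_1$ and $U_2$ are independent, $\rho_{ya}\to0$ in probability.

Given $Z$, the variance of $U_1$ is $u_1(1+b^2u_2)/(1+a^2u_1+b^2u_2)$, which still has order $n$. The same holds for $U_2$. So $s'U_1$ and $t'U_2$ still dominate the noises, and

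$$|\rho_{ya.z}|=|\rho_{u_1u_2.z}|+o_{\mathbb P}(1)=\frac{|ab|\sqrt{u_1u_2}}{\sqrt{(1+a^2u_1)(1+b^2u_2)}}+o_{\mathbb P}(1).$$

This tends to $1$ in probability. ∎

## 5 Selection Bias through Proxies

This section concerns the tripartite graph. The letters $c,c',C$ now denote positive constants. For a symmetric matrix $0\preceq Q\preceq I$, define

$$\rho(Q)=\frac{-a^\top Qb}{\sqrt{(1+a^\top Qa)(1+b^\top Qb)}},\qquad M(Q)=\mathbb E_{a,b}\,\rho(Q)^2.$$

**Proposition 5.1.** We have $\rho_{ya.w}=\rho(I)$ and $\rho_{ya.t}=\rho(Q_B)$, where $Q_B=I-(I+BB^\top)^{-1}$. For coefficients in $[-1,1]$,

$$|\rho_{ya.w}|\le\frac m{m+1},\qquad|\rho_{ya.t}|\le\frac{m^2k}{1+mk+m^2k},\tag{9}$$

with equality when all coefficients equal $1$.

*Proof.* For $\mathbf W$, apply (1) with $\Gamma=I$. For $\mathbf T$, apply it to the vectors $B^\top a,B^\top b$ with $\Gamma=I+B^\top B$, and note that $B(I+B^\top B)^{-1}B^\top=Q_B$. The Cauchy–Schwarz inequality gives $|\rho(Q)|\le m\|Q\|/(1+m\|Q\|)$ in terms of the operator norm. Since $\|Q_B\|\le mk/(1+mk)$, this proves (9). The equality case follows by substitution. ∎

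### 5.1 Case of many colliders

**Lemma 5.2.** Fix $q_0>0$. Let $0\preceq Q\preceq I$ satisfy $q:=\operatorname{tr}Q/m\ge q_0$, and put $\nu=\|Q-qI\|_F$. Uniformly in $Q$,

$$m^2q^2\big(M(Q)-M(I)\big)=\big(1+O(m^{-1/2})\big)\nu^2-\big(1+O(m^{-1/2})\big)\frac{2q(1-q)}{\sigma^2}.\tag{10}$$

*Proof.* Write $X=O_*(r)$ if, for each $p<\infty$, the $L^p$ norm of $X$ is at most $r$ times a constant depending only on $p$, $q_0$ and the prior. By Hölder's inequality, such bounds can be multiplied.

Put $N=Q-qI$, $\gamma=a\cdot b$ and $\zeta=a^\top Nb$. Then $\operatorname{tr}N=0$ and $\nu\le\sqrt m$. By (R3), $\gamma=O_*(\sqrt m)$, while $\zeta$, $a^\top Na$ and $b^\top Nb$ are $O_*(\nu)$.

Let $H$ be $Q$, $qI$ or $I$. By (R3) and Markov's inequality, the probability that $a^\top Ha<\sigma^2q_0m/2$ decays faster than any power of $m$. Since $1+a^\top Ha\ge1$ always holds,

$$(1+a^\top Ha)^{-1}=O_*(1/m).\tag{11}$$

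Let $D_a=1+q|a|^2$ and $D_b=1+q|b|^2$. By (R3) and (11),

$$D_a^{-1}=\frac{1+O_*(m^{-1/2})}{q\sigma^2m},\qquad n_a^{-1}=\frac{1+O_*(m^{-1/2})}{\sigma^2m},\tag{12}$$

and likewise for $b$.

*From $qI$ to $Q$.* Put $\alpha=a^\top Na/D_a$ and $\beta=b^\top Nb/D_b$. Both are $O_*(\nu/m)$. By (11), $(1+\alpha)^{-1}=D_a/(1+a^\top Qa)=O_*(1)$. Therefore

$$(1+\alpha)^{-1}=1-\alpha+\frac{\alpha^2}{1+\alpha}=1-\alpha+O_*(\nu^2/m^2),$$

and likewise for $\beta$. It follows that

$$D_aD_b\,\rho(Q)^2=\frac{(q\gamma+\zeta)^2}{(1+\alpha)(1+\beta)}=q^2\gamma^2+\big[2q\gamma\zeta-q^2\gamma^2(\alpha+\beta)\big]+\zeta^2+O_*\Big(\frac{\nu^2}{\sqrt m}\Big).$$

Here the errors from the three terms of $(q\gamma+\zeta)^2$ are $O_*(\nu^2/m)$, $O_*(\nu^2/\sqrt m)$ and $O_*(\nu^3/m)$.

Divide by $D_aD_b$ and take expectations. The first term gives $M(qI)$. For fixed $q$, the bracket gives a linear function of $N$ that is invariant under conjugation by signed permutation matrices. Such a function is a multiple of $\operatorname{tr}N$, so it vanishes. Using $\mathbb E\zeta^2=\sigma^4\nu^2$ and (12), we get

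$$M(Q)-M(qI)=\frac{\nu^2}{q^2m^2}\big(1+O(m^{-1/2})\big).$$

*From $qI$ to $I$.* Since $D_a=qn_a+1-q$,

$$\rho(I)^2-\rho(qI)^2=(1-q)\,\gamma^2\,\frac{q(n_a+n_b)+1-q}{n_an_bD_aD_b}.$$

Using $\mathbb E\gamma^2=\sigma^4m$, (R3) and (12), we get

$$M(I)-M(qI)=\frac{2(1-q)}{q\sigma^2m^2}\big(1+O(m^{-1/2})\big).$$

Subtracting the two estimates gives (10). ∎

**Theorem 5.3.** Let $D=\mathbb E\rho_{ya.t}^2-\mathbb E\rho_{ya.w}^2$ and $\kappa^*=1+1/\sqrt2$. For every admissible prior, every $\delta>0$ and all sufficiently large $m$,

$$D>0\ \text{ if }1\le k\le(\kappa^*-\delta)m,\qquad D<0\ \text{ if }k\ge(\kappa^*+\delta)m.$$

Conjecture II fails throughout the first range. Moreover, if $m\to\infty$ and $k/m\to\kappa\in(1,\infty)$, then

$$\sigma^4m^3D\to\frac1{(\kappa-1)^3}-\frac2{\kappa-1}.\tag{13}$$

*Proof.* By (2), $D>0$ contradicts Conjecture II. By passing to subsequences, it suffices to find the eventual sign of $D$ when $m\to\infty$ and $k/m\to\kappa\in[0,\infty]$, with $\kappa\ne\kappa^*$.

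We have $D=\mathbb EM(Q_B)-M(I)$. Let $r_1,\dots,r_m$ be the eigenvalues of $(I+BB^\top)^{-1}$, and let $\bar r$ be their mean. For $Q=Q_B$, the quantities in Lemma 5.2 are $q=1-\bar r$ and $\nu^2=\sum_i(r_i-\bar r)^2$.

*Case $1<\kappa<\infty$.* By (R4), all $r_i$ are at most $1/(ck)$ outside an event of probability at most $2e^{-ck}$. That event contributes negligibly to $m^3D$, since $0\le M\le1$. Outside it, $q\to1$ uniformly, and $m\bar r$ and $m\nu^2$ are bounded. With $y=1/\kappa$, (R5) gives the limits in probability

$$\sigma^2m\bar r\to\frac y{1-y}=\frac1{\kappa-1},$$
$$\sigma^4m\nu^2\to y^2\Big(\frac1{(1-y)^3}-\frac1{(1-y)^2}\Big)=\frac1{(\kappa-1)^3}.$$

Lemma 5.2 and bounded convergence give (13). The limit is positive for $\kappa<\kappa^*$ and negative for $\kappa>\kappa^*$.

*Case $\kappa=\infty$.* Outside the exceptional event of (R4), $\nu^2\le m/(ck)^2=o(1/k)$. Since $\operatorname{tr}BB^\top\le mk$, Jensen's inequality gives $\bar r\ge1/(1+k)$. By (10), $D\le-c'/(m^2k)+2e^{-ck}$, which is eventually negative.

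*Case $0<\kappa\le1$.* Apply (R4) to the first $\lfloor k/2\rfloor$ rows of $B$ and use Cauchy's interlacing theorem. This gives constants $\theta,L>0$ such that, outside an exponentially unlikely event, at least $\theta m$ of the $r_i$ are at most $L/m$.

Put $X=m\bar r$. Outside that event, for large $m$, we have $q\ge\theta/2$ and $m\nu^2\ge\theta(X-L)_+^2$. Then (10) gives

$$m^3q^2\big(M(Q_B)-M(I)\big)\ge\tfrac12\theta(X-L)_+^2-3X/\sigma^2.$$

The right side is bounded below and tends to infinity with $X$.

Let $\hat\mu$ be the empirical distribution in (R5). For each fixed $h>0$ and large $m$, we have $X\ge\frac m{\sigma^2k}\int(h+x)^{-1}d\hat\mu$. Applying (R5) and then letting $h\downarrow0$ shows that $X\to\infty$ in probability. By Fatou's lemma, $m^3D\to\infty$.

*Case $\kappa=0$.* By (R3) and (11), $M(I)=O(1/m)$. For fixed $Q$, put $\zeta=a^\top Qb$. Hölder's inequality and (R3) give

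$$\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge c\|Q\|_F.$$

The Cauchy–Schwarz inequality gives $(\mathbb E|\zeta|)^2\le M(Q)(1+\sigma^2\operatorname{tr}Q)^2$. Since $Q_B$ has rank at most $k$, we have $\|Q_B\|_F^2\ge(\operatorname{tr}Q_B)^2/k$. Hence $M(Q_B)\ge c'/k$ whenever $\operatorname{tr}Q_B\ge1/2$.

This condition holds if the first column of $B$ has norm at least $1$, which has probability tending to $1$. Thus $D\ge c'/(2k)-O(1/m)>0$ eventually. ∎

### 5.2 Case of a fixed number of colliders

**Theorem 5.4.** Under the uniform prior, for each $m$ there is $k_0(m)$ such that $V_{\mathbf T}(\lambda)\ge V_{\mathbf W}(\lambda)$ for all $k\ge k_0(m)$ and all $\lambda\in[0,1]$.

*Proof.* For $m=1$, $|\rho(Q)|$ is nondecreasing in the scalar $Q$. This is the known single-collider case. Let $m\ge2$, and allow constants to depend on $m$. Write $F=V_{\mathbf W}$, $\bar F=1-F$ and $\varepsilon=1/((m+1)k)$.

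*Growth of $F$.* Given $b$, the density of $a\cdot b$ is at most $1/(2\|b\|_\infty)$, which is integrable in $b$. Hence $F(\lambda)\le C\lambda$. The function $\rho(I)$ vanishes with nonzero gradient at interior points with $a=0$ and $b\ne0$. Its law therefore dominates a multiple of Lebesgue measure on some interval $[0,2\lambda_0]$. Thus

$$F((1+\varepsilon)\lambda)\ge(1+c\varepsilon)F(\lambda)\qquad(\lambda\le\lambda_0).\tag{14}$$

For $\lambda\ge\lambda_0$, condition on $b$ and on the direction of $a$. Then $r=|a|$ has distribution function $(r/R)^m$ on $[0,R]$, for some $R\le\sqrt m$. Also, $|\rho(I)|=hr/\sqrt{1+r^2}$ for some $h\le1$.

Suppose the level $(1+\varepsilon)\lambda$ is reached at some $r_1<R$. Then the level $\lambda$ is reached at some $r_0\ge\lambda_0$, and $r_1\ge(1+\varepsilon)r_0$. So

$$R^m-r_1^m\le R^m-r_0^m-\varepsilon\lambda_0^m\le(1-c\varepsilon)(R^m-r_0^m).$$

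If there is no such $r_1$, the conditional probability of exceeding $(1+\varepsilon)\lambda$ is zero. Averaging gives

$$\bar F((1+\varepsilon)\lambda)\le(1-c\varepsilon)\bar F(\lambda)\qquad(\lambda\ge\lambda_0).\tag{15}$$

*Change of variables.* By Hoeffding's inequality, $\|BB^\top-(k/3)I\|\le k^{2/3}$ outside an event of probability $\pi_k\le Ce^{-ck^{1/3}}$. Fix $B$ outside this event. Then $Q_B=(1-3/k)H$ with $H=I+O(k^{-4/3})$.

Let $\delta$ be a large enough constant multiple of $k^{-4/3}$, and put $b^\pm=(1\pm\delta)Hb$. The vector $b^-$ is uniform on a subset of the cube, and $b^+$ is uniform on a superset. Both sets have volume $2^m(1+O(\delta))$. For large $k$ and either sign,

$$|\rho(Q_B)|\le\frac{(1+O(\delta))\,|a\cdot b^\pm|}{\sqrt{(n_a+3/k)(n_{b^\pm}+3/k)}}\le\frac1{1+\varepsilon}\cdot\frac{|a\cdot b^\pm|}{\sqrt{n_an_{b^\pm}}}.$$

Using $b^+$ and $b^-$ respectively, we obtain

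$$V_{\mathbf T}(\lambda)\ge(1-\pi_k)(1-C\delta)F((1+\varepsilon)\lambda),\tag{16}$$
$$1-V_{\mathbf T}(\lambda)\le(1+C\delta)\bar F((1+\varepsilon)\lambda)+\pi_k.\tag{17}$$

*Comparison.* Both $\delta$ and $\pi_k$ are $o(\varepsilon)$. So (14) and (16) prove the claim for $\lambda\le\lambda_0$. By (9), $V_{\mathbf T}(\lambda)=1$ for $\lambda\ge m/(m+1)-c/k$.

For the remaining $\lambda$, we have $\bar F(\lambda)\ge c'k^{-2m}$, because $|\rho(I)|$ is Lipschitz and equals $m/(m+1)$ at a corner of the cube. Hence $\pi_k=o(\varepsilon\bar F(\lambda))$ uniformly in these $\lambda$, and (15) and (17) prove the claim. ∎

## 6 Bias Analysis

**Bow-tie.** By (4), selection bias is absent exactly when $s=0$, $t=0$ or $a\cdot b=0$. In the notation of Theorem 4.5, inequality (7) and $g\ge1+|\gamma|$ give

$$|\rho_{ya.z}|\le\frac{|\gamma|}{2+3|\gamma|}\le\frac m{3m+2}<\frac13.$$

The peak $m/(3m+2)$ is reached when all coefficients equal $1$. At the same point, the confounding bias is $1-2/(2m^2+3m+2)$. Theorem 4.5 says that the ordering holds at every quantile as well as at the peak. Theorem 4.6 shows that it can be reversed when many parallel paths strengthen the hidden causes.

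**Tripartite graph.** Equation (10) separates two effects of replacing colliders by proxies. The proxies lose information, which lowers the bias through the term $2q(1-q)/\sigma^2$. They also weight the directions of $\mathbf W$ unequally. Colliding paths of opposite signs then cancel less, which raises the bias through the term $\nu^2$. For $k/m\to\kappa>1$, both terms scale as $\sigma^{-4}$. This is why the threshold $\kappa^*$ does not depend on the prior.

The reversal also depends on the scale of measurement. By (1), the conditional log odds ratio for unit changes in $A$ and $Y$ is $-a^\top Qb$. Its mean square is $\sigma^4\operatorname{tr}Q^2$, which is smaller for $Q_B$ than for $I$. On that scale, attenuation holds in mean square for all $m$ and $k$.

## 7 Conclusion

Closed-form expressions make it possible to rank causal biases in distribution when no pointwise ranking exists. In every bow-tie, adjusting on all the covariates gives a stochastically smaller bias than adjusting on none. This rule does not extend to arbitrary graphs. A longer colliding path need not attenuate the partial correlation, and in wide tripartite graphs the mean square comparison changes sign at $k/m=1+1/\sqrt2$.

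Two finer questions remain. We have not treated adjustment on a proper subset of the bow-tie covariates. We have also not listed all pairs $(m,k)$ for which the tripartite inequality holds at every $\lambda$. In particular, Theorem 5.4 does not show that $k_0(m)$ can be taken close to $\kappa^*m$.
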